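# CHANGE-POINTS IN DERIVATIVES OF A REGRESSION FUNCTION UNDER AN UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

A single jump in the $\nu$th derivative of a regression function, $\nu\ge1$, is to be located from $n$ equidistant observations with i.i.d. errors. The jump lies in a known interior interval and has size bounded away from zero. On either side of it the function belongs to a known Hölder class of order $s>\nu$. The best rate available so far is $n^{-(s-\nu+1)/(2s+1)}$, which is optimal for Gaussian errors. We construct one estimator that attains this rate for every error distribution, without moment conditions. For a large class of distributions it also attains, with no logarithmic loss, the minimax rate of the problem in which the distribution is known. The class contains all log-concave densities, all densities with finite Fisher information and all distributions with an atom. The rate is determined by Hellinger distances between shifts, and equals $n^{-(s-\nu+1)/(s+1)}$ for uniform or exponential errors. Confidence intervals with lengths of the same orders are obtained. For integer $s$ and continuous one-sided $s$th derivatives, a second step gives a normal limit at the Gaussian rate, with the inverse Fisher information in place of the error variance. Constants depend on the error distribution, and the estimator is not computationally efficient.

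*AMS subject classifications.* Primary 62G08; secondary 62G20, 62G35.

*Key words and phrases.* Adaptive estimation, change of slope, Fisher information, Hellinger distance, irregular errors, kink, minimax rate.

## 1. Introduction

A curve that is smooth elsewhere may change its slope or curvature abruptly at one point. The accuracy with which this point can be located depends on the smoothness of the curve, and this dependence is well understood. It also depends on the shape of the error distribution. We show that the shape determines the rate of convergence, and that in a large class of cases the best rate can be reached without knowing the shape.

Müller (1992) located a jump of the $\nu$th derivative by maximizing the difference of two one-sided kernel estimators. For errors with finite variance he proved a functional limit theorem and deduced the limit law of the estimator (his Theorem 3.1 and Corollary 3.1). Under his bandwidth conditions the rate is slower than $n^{-1/(2\nu+1)}$. For $\nu=0$ the rate $n^{-1}$ is attainable; see Korostelev (1987), Loader (1996) and Müller and Song (1997). No error distribution permits more, since a jump can move between two design points without affecting the data. We therefore treat $\nu\ge1$.

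For this case Goldenshluger, Tsybakov and Zeevi (2006) showed that, in Gaussian white noise and with smoothness $s$ away from the change-point, the minimax rate is
$$n^{-(s-\nu+1)/(2s+1)}.\tag{1.1}$$
Cheng and Raimondo (2008) gave a kernel version of their zero-crossing method, and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) studied adaptation to $s$. In fixed design regression, Bengs and Holzmann (2019) obtained optimal rates, asymptotic normality and confidence sets adapting to $s$. The benchmark throughout this work is (1.1).

Faster rates under irregular errors are known in other problems. Hall and Van Keilegom (2009) and Jirak, Meister and Reiss (2014) estimate a curve under one-sided errors, and the $\rho$-estimators of Baraud, Birgé and Sart (2017) have Hellinger risk bounds in regression with nonregular errors. Adaptation to the Hellinger rate of an unknown symmetric distribution, under log-concavity conditions, is studied by Compton and Valiant (2025) and Wang and Gao (2026) for a location parameter. Compton and Schramm (2026) consider linear regression. We know of no corresponding result for a change-point in a derivative of a nonparametric curve.

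The model is
$$\text{(M1)}\qquad y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,$$
where the $\varepsilon_i$ are i.i.d. with an arbitrary unknown distribution $F$. Fix an integer $\nu\ge1$ and a real $s>\nu$, and put
$$\ell=\lceil s\rceil-1,\qquad \beta=s-\nu+1.$$
Let $\Sigma(s,L)$ consist of the functions $f$ on $[0,1]$ with $|f^{(j)}|\le L$ for $0\le j\le\ell$ and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}$. Fix $0<\Delta_0<L$ and a nondegenerate closed interval $Q\subset(0,1)$. The class $\mathcal G$ consists of the functions satisfying, for some $\tau\in Q$ and $g_\pm\in\Sigma(s,L)$,
$$\text{(M2)}\qquad\begin{gathered}g=g_-\text{ on }[0,\tau],\qquad g=g_+\text{ on }[\tau,1],\\ g_+^{(j)}(\tau)=g_-^{(j)}(\tau)\ \ (0\le j<\nu),\qquad \Delta=g_+^{(\nu)}(\tau)-g_-^{(\nu)}(\tau),\quad|\Delta|\ge\Delta_0.\end{gathered}$$
Müller's model has integer $s$ and $g_+-g_-=\Delta(t-\tau)^\nu/\nu!$. Here derivatives of order above $\nu$ may jump as well.

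The main result is Theorem 3.1. A single estimator attains (1.1) for every $F$, and attains a rate $r_n(F)$, which can be polynomially faster, for every $F$ in a class $\mathcal F$ defined in Section 3. By Theorem 3.2, knowledge of $F$ would not improve on $r_n(F)$. The class $\mathcal F$ requires neither symmetry nor unimodality, and the irregular points of $F$ need not be endpoints of its support.

Section 2 describes the estimator, and Section 3 contains the rates. A limit theorem for a two-step version is given in Section 4. Examples and limitations are discussed in Section 5. Sections 6 and 7 contain the proofs.

## 2. One-sided fits and change-point estimators

We fit polynomials to the left and right of an interval containing $\tau$, and look for a zero of the $(\nu-1)$st derivative of their difference. A fit is retained if its residuals pass certain tests. Which tests are useful depends on $F$. They are chosen by trying all candidates to the left of $Q$, where the correct difference is known to be zero.

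Several ingredients are borrowed. One-sided fits and zero crossings come from the work cited above. Retaining all fits whose residuals resemble noise follows Davies and Kovac (2001). Ganong and Jäger (2018) use locations without a kink as a reference for inference at a known kink. The final intersection of intervals follows Lepski (1990) and Devroye, Lerasle, Lugosi and Oliveira (2016).

Put
$$d=\lfloor s\rfloor,\qquad\gamma=\frac1{8s+8},\qquad b_0=n^{-4\gamma},\qquad k_n=\lceil n^\gamma\rceil,\qquad m_n=\lceil(\log n)^2\rceil,$$
and let $S$ be the least integer with $((1+\beta)/2)^{S-1}\ge4s+4$. For $0\le j\le S$, *group* $j$ consists of the observations with $i\equiv j$ modulo $S+1$. We take $n$ so large that all windows below lie in $[0,1]$.

*A preliminary interval.* Let $K_0$ be Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$, with $\int K_0(x)x^j\,dx=0$ for $0\le j\le\nu$ and $\int_0^1K_0(x)x^\nu\,dx\ne0$. Let $\tilde\tau$ maximize $|U(t)|$ over the design points in $Q$, where
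$$U(t)=\frac{S+1}{nb_0}\sum_{i\text{ in group }0}K_0\Big(\frac{t_i-t}{b_0}\Big)\arctan y_i.$$
This is an estimator of Müller's type applied to bounded transforms of the data. Set $I_0=[\tilde\tau-b_0,\tilde\tau+b_0]\cap Q$.

*Windows and rules.* For $1\le m\le m_n$, each group splits into $m$ *grids*, the residue classes modulo $(S+1)m$. Let $N$ be a power of 2 such that
$$b=N(S+1)m/n\le4b_0.$$
A point $t_*$ of a grid determines a *pair of windows*, $(t_*-2b,t_*-b]$ and $(t_*+b,t_*+2b]$. Let $z=(z_-,z_+)$, with $z_\pm\in\mathbb R^N$, be the observations of that grid in these windows. Polynomials are written in the variable $x=(t-t_*)/b$ and identified with their vectors of values on a window. Let $\Pi_d$ be the polynomials of degree at most $d$, and put
$$\|D\|=\max_{|x|\le1}|D^{(\nu-1)}(x)|.$$
Taylor remainders will lie in the symmetric convex set
$$\mathcal R=\Big\{r\in\mathbb R^N:\ \max_i|r_i|\le u,\ \sum_i|r_{i+1}-r_i|\le u\Big\},\qquad u=L(3b)^s.\tag{2.1}$$

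Let $\Gamma=\{j2^{-k_n}:j\in\mathbb Z,\ |j|\le4^{k_n}\}$ and $T(x)=(1-|x|)_+$. A *score* is a function
$$\psi(y)=\int\varphi(y+\lambda x)T(x)\,dx,\tag{2.2}$$
where $\varphi$ is a step function with at most $k_n$ jumps, and its jump points, its values and $\lambda>0$ all lie in $\Gamma$. An *acceptance set* is specified by at most $k_n$ scores and a division of $\{1,\dots,N\}$ into $B$ consecutive blocks of equal size. It is
$$A=\Big\{e\in\mathbb R^N:\ \sum_{i\in\text{block}}\psi(e_i)\le0\text{ for each block and each of the scores}\Big\}.$$
A *rule* is a quadruple $(m,N,A,\rho)$ with $0<\rho\in\Gamma$. There are at most $\exp(Ck_n^3)$ rules. Given a rule, define for $j=0,\dots,6$
$$\mathcal D_j(z)=\{P_+-P_-:\ P_\pm\in\Pi_d,\ z_\pm-P_\pm\in A+j\mathcal R\}.\tag{2.3}$$

*Calibration.* For each $(m,N)$, fix $M=\lfloor(\min Q)/(20b_0)\rfloor$ disjoint pairs of windows in $[0,\min Q]$, on a grid of group 0. A rule *passes* at a pair if $\mathcal D_1(z)\ne\emptyset$ and $\|D\|\le\rho$ for all $D\in\mathcal D_5(z)$. It is *admitted* if it passes at $13M/16$ or more of the pairs.

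*Refinement.* Fix $m$. For $j=1,\dots,S$, proceed as follows.

1. Among admitted rules with this $m$ and with $b\ge|I_{j-1}|$, choose one minimizing $\rho b^{1-\nu}$. Break ties in a fixed order.
2. On each of the $m$ grids of group $j$, take $t_*$ nearest to the midpoint of $I_{j-1}$. The grid *accepts* $t\in I_{j-1}$ if $|D^{(\nu-1)}((t-t_*)/b)|\le\rho$ for some $D\in\mathcal D_3(z)$.
3. Let $I_j$ be the smallest closed interval containing all points accepted by more than $m/2$ grids. If there is no such point, or no rule is available, put $I_j=I_{j-1}$.

Write $I(m)$ for the resulting $I_S$. The estimator $\hat\tau$ is the midpoint of $\bigcap_{m'=m}^{m_n}I(m')$, for the least $m$ making this intersection nonempty. It depends on $\nu,s,L,Q$, but not on $F$ or $\Delta_0$. Measurability follows because projections of $\sigma$-compact sets are $\sigma$-compact.

## 3. Optimal rates of convergence and confidence intervals

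Normalize the squared Hellinger distance as $\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $H(v)$ be the Hellinger distance between the laws of $\varepsilon$ and $\varepsilon+v$, where $\varepsilon\sim F$, and let $\bar H(v)=\sup_{|w|\le v}H(w)$. Define
$$b_n(F)=\inf\{b>0:\ nb\,\bar H^2(b^s)\ge1\},\qquad r_n(F)=b_n(F)^\beta.\tag{3.1}$$
Thus $b_n(F)$ is the width at which a window contains enough observations to notice a shift as large as its Taylor remainder. Consider the following conditions.

(F1) There are $a,C,v_*>0$ such that $H(w)\le C(w/v)^aH(v)$ for $0<w\le v\le v_*$.

(F2) There is $c>0$ such that, for all small $v>0$, some partition of $\mathbb R$ into intervals has the following property: the laws of the cells containing $\varepsilon$ and $\varepsilon+v$ are at Hellinger distance at least $cH(v)$. The partition has $k(v)$ cut points, all in $[-1/v,1/v]$, where $\log k(v)=o(\log(1/v))$.

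Let $\mathcal F$ consist of all distributions satisfying both conditions, together with all distributions that have an atom.

**PROPOSITION 3.1.** (a) *Condition* (F2) *holds if $F$ has finite variance and a density $p$ such that, for small $v$, the set $\{p+p(\cdot-v)>0\}$ is the union of a bounded number of intervals on which $p(\cdot-v)/p$ is monotone.*

(b) *The class $\mathcal F$ contains:*

- (i) *every density with finite Fisher information, and then $H^2(v)\asymp v^2$ as $v\downarrow0$;*
- (ii) *every log-concave density;*
- (iii) *every density whose square root has bounded variation and a jump, and then $H^2(v)\asymp v$;*
- (iv) *the gamma densities of shape $\alpha\in(0,2)$, and then $H^2(v)\asymp v^\alpha$.*

**THEOREM 3.1.** *Assume* (M1) *and* (M2). *Let either*

(a) *$F$ be arbitrary and $h_n=n^{-1/(2s+1)}$, or*

(b) *$F\in\mathcal F$ and $h_n=b_n(F)$.*

*There are $C$ and $n_0$, depending on $F$, $\mathcal G$ and $K_0$, such that for $n\ge n_0$ and $1\le m\le m_n$,*
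$$\inf_{g\in\mathcal G}P\big(\tau\in I(m),\ |I(m)|\le C(mh_n)^\beta\big)\ge1-Se^{-m/8}-2e^{-n^\gamma}.\tag{3.2}$$
*Moreover, for every $q>0$,*
$$\sup_{g\in\mathcal G}E|\hat\tau-\tau|^q=O(h_n^{\beta q}).\tag{3.3}$$

For $m=\lceil8\log(2S/\alpha)\rceil$ and any $F$, the interval $I(m)$ therefore has coverage at least $1-\alpha$, uniformly over $\mathcal G$, for large $n$. The next result gives the matching lower bound.

**THEOREM 3.2.** *For $0<\alpha<1/2$ there is $c>0$ such that, for every $F$ and all sufficiently large $n$,*
$$\inf_{\tau^*}\sup_{g\in\mathcal G}P\big(|\tau^*-\tau|\ge c\,r_n(F)\big)>\alpha.$$
*The infimum is over all estimators, including those which use $F$. The bound persists if $g_+-g_-$ is required to equal $\Delta_0(t-\tau)^\nu/\nu!$.*

**COROLLARY 3.1.** *For every $F\in\mathcal F$ and $q>0$,*
$$\sup_{g\in\mathcal G}E|\hat\tau-\tau|^q\ \asymp\ \inf_{\tau^*}\sup_{g\in\mathcal G}E|\tau^*-\tau|^q\ \asymp\ r_n(F)^q.$$

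Applied to the midpoint of an interval, Theorem 3.2 also shows that, for $F\in\mathcal F$ and a fixed confidence level above $1/2$, the length in (3.2) has the optimal order.

## 4. Weak convergence and a two-step procedure

Let $\mathcal I=\int p'^2/p$ be the Fisher information of $F$. Put $\mathcal I=\infty$ if $F$ has no absolutely continuous density $p$, and $1/\infty=0$. We add one scoring step in the manner of Stone (1975) and Bickel (1982). For estimated scores in local polynomial smoothing, see Linton and Xiao (2007) and Young, Shah and Samworth (2026).

In this section $s$ is an integer and $b$ is a fixed positive multiple of $n^{-1/(2s+1)}$. Let $t_*$ be the multiple of $b^\beta$ nearest to $\hat\tau$, and put $x_i=(t_i-t_*)/b$. Using all groups, form the windows
$$W_\pm=\{i:\ 1/\log n<\pm x_i\le1\},\qquad W_0=\{i:\ t_i\le b\}.$$
On $W_0$ use $x_i=t_i/b$ instead. On each window let $\tilde P\in\Pi_s$ minimize $\sum\Lambda(y_i-P(x_i))$, where $\Lambda(y)=\int_0^y\arctan x\,dx$. Denote the residuals by $e_i$.

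Fix a sequence $(\psi_j)$ in $\mathscr C_c^2(\mathbb R)$ that is dense in $\mathscr C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $\Psi_n$ consist of those $\psi_j$, $j\le\log n$, for which $|\psi_j|,|\psi_j'|,|\psi_j''|\le\log n$. Let $\hat a(\psi)$ and $\hat v(\psi)$ be the averages of $\psi'(e_i)$ and $\psi^2(e_i)$ over $W_0$. Choose $\hat\psi\in\Psi_n$ maximizing
$$\hat a(\psi)^2\big/\big(\hat v(\psi)+1/\log n\big),\tag{4.1}$$
and call the maximum $\hat{\mathcal I}$. With $\mathcal P_\pm$ denoting least squares fitting by $\Pi_s$ on $W_\pm$, set
$$\check P_\pm=\tilde P_\pm+\frac{\mathcal P_\pm[\hat\psi(e)]}{\hat a(\hat\psi)},\qquad\check D=\check P_+-\check P_-,\qquad\check\tau=t_*-b\,\frac{\check D^{(\nu-1)}(0)}{\check D^{(\nu)}(0)}.$$
Undefined quantities may be set to zero. Finally, define the local process
$$\zeta_n(z)=(nb)^{1/2}\,\check D^{(\nu-1)}\Big(\frac{\tau+z(nb^{2\nu-1})^{-1/2}-t_*}{b}\Big),$$
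and let $K\in\Pi_s$ be determined by $\int_0^1KP=P^{(\nu-1)}(0)$ for all $P\in\Pi_s$.

**THEOREM 4.1.** *Let $s$ be an integer, let $g\in\mathcal G$ be fixed with $g_\pm\in\mathscr C^s([0,1])$, and let $F$ be arbitrary. Then $\hat{\mathcal I}\to_P\mathcal I$ and $b^{-\nu}\check D^{(\nu)}(0)\to_P\Delta$. In $\mathscr C([-z_0,z_0])$, for every $z_0>0$,*
$$\zeta_n(z)\Rightarrow\Delta z+X,\qquad X\sim\mathscr N\Big(0,\ \frac2{\mathcal I}\int_0^1K^2\Big).$$
*Furthermore,*
$$(nb^{2\nu-1})^{1/2}(\check\tau-\tau)\to_{\mathscr D}\mathscr N\Big(0,\ \frac2{\Delta^2\mathcal I}\int_0^1K^2\Big).\tag{4.2}$$

This is the counterpart of Theorem 3.1 and Corollary 3.1 of Müller (1992). It holds at the faster rate (1.1) and needs no moments. The error variance $\sigma^2$ is replaced by $1/\mathcal I$, which satisfies $1/\mathcal I\le\sigma^2$, with strict inequality for nondegenerate non-Gaussian errors. If $\mathcal I<\infty$, studentizing (4.2) gives asymptotically exact confidence intervals. If $\mathcal I=\infty$, the error of $\check\tau$ is of smaller order than (1.1) in probability, whether or not $F\in\mathcal F$.

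## 5. Examples and discussion

Proposition 3.1 and (3.1) give the following optimal rates, all attained by the same estimator $\hat\tau$. The last column is a change of slope under Müller's smallest smoothness assumption, where his rate is slower than $n^{-1/3}$ and (1.1) equals $n^{-3/7}$.

| Errors | Order of $r_n(F)$ | $\nu=1,\ s=3$ |
|---|---|---|
| Normal, Laplace, Student, Cauchy | $n^{-\beta/(2s+1)}$ | $n^{-3/7}$ |
| Uniform, exponential, finite histogram densities | $n^{-\beta/(s+1)}$ | $n^{-3/4}$ |
| Gamma of shape $\alpha<2$ | $n^{-\beta/(\alpha s+1)}$ | $n^{-3/(3\alpha+1)}$ |
| Any distribution with an atom | $n^{-\beta}$ | $n^{-3}$ |

For the last row, an atom of mass $\pi$ gives $H^2(v)\ge\pi/2$ for all but countably many $v$, so $b_n(F)\asymp1/n$. Rates faster than the design spacing are possible because $\tau$ is determined by the way two smooth curves meet.

Selection among many rules costs no logarithm here because it is done on separate data, with far more replications than the logarithm of the number of rules. This uses the assumption that the errors have the same law along the whole design.

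The constant $L$ enters the estimator only through (2.1). Suppose that $s$ is an integer and $g_\pm\in\mathscr C^s([0,1])$, as in Müller's model. Taylor remainders of degree $d=s$ then have size and variation $o(b^s)$, uniformly in the location. The proof of Theorem 3.1 therefore applies to each such fixed $g$, whatever positive value of $L$ is used in (2.1).

We do not treat adaptation to $s$. We do not claim that $r_n(F)$ is attainable outside $\mathcal F$, and we give no limit law at the faster rates. The calibration searches a set of superpolynomial size, so a practical version remains to be found.

## 6. Auxiliary results and proofs for Section 3

Constants $c,C$ may depend on $F$, $\mathcal G$ and $K_0$, but not on $n,m,b$ or $g$. Throughout, $n$ is large.

Choose $\omega\ne0$ with $Ee^{i\omega\varepsilon}\ne0$. Since $|Ee^{i\omega(\varepsilon+v)}-Ee^{i\omega\varepsilon}|\le2\sqrt2H(v)$ and $H\le1$, we have
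$$H(v)\ge cv\quad\text{for small }v>0,\qquad n^{-1}\le b_n(F)\le Cn^{-1/(2s+1)}.\tag{6.1}$$
Monotonicity of $\bar H$ gives
$$nb\bar H^2(b^s)\ge\frac b{b_n(F)}\ \text{ if }b>b_n(F),\qquad nb\bar H^2(b^s)\le\frac b{b_n(F)}\ \text{ if }b<b_n(F).\tag{6.2}$$

**LEMMA 6.1.** *For every $F$, $\sup_{g\in\mathcal G}P(\tau\notin I_0)\le e^{-n^\gamma}$.*

PROOF. The function $\Phi(x)=E\arctan(x+\varepsilon)$ has bounded derivatives of all orders, and $\Phi'\ge c$ on $[-L,L]$. Thus the $\nu$th derivatives of $\Phi\circ g_\pm$ are uniformly Hölder with exponent $\min(s-\nu,1)$. At $\tau$, the derivatives of order below $\nu$ agree, and those of order $\nu$ differ by $\Phi'(g(\tau))\Delta$. Also,
$$EU(t)=\int K_0(x)\Phi(g(t+b_0x))\,dx+O((nb_0)^{-1}),$$
and $(nb_0)^{-1}=o(b_0^\nu)$. By Taylor expansion, $EU(t)=o(b_0^\nu)$ uniformly for $|t-\tau|>b_0$, whereas $|EU(t)|\ge cb_0^\nu$ for $|t-\tau|\le1/n$. Hoeffding's inequality and a union bound give $P(|\tilde\tau-\tau|>b_0)\le2n\exp(-cnb_0^{2\nu+1})$. Finally, $nb_0^{2\nu+1}\ge n^{4\gamma}$. □

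Let $0<\eta\le1/4$ and $v\ne0$. Call a step function $\varphi$ an *$(\eta,v)$-test with variance bound $\omega$* if
$$E\varphi(\varepsilon+y)\le-1\ \text{ for }|y|\le\eta|v|,\qquad E\varphi(\varepsilon+y)\ge1\ \text{ for }|y-v|\le\eta|v|,$$
and $\operatorname{var}\varphi(\varepsilon+y)\le\omega$ for all these $y$. In that case
$$y\mapsto-\varphi(y+v)\tag{6.3}$$
is an $(\eta,-v)$-test with the same bound.

**LEMMA 6.2.** (a) *For every $F$, $\eta\le1/4$ and $0<v\le1$, there is a nondecreasing $(\eta,v)$-test with one jump and variance bound $Cv^{-2}$. If $F$ has an atom, the bound can be taken to be $C$.*

(b) *Under* (F1) *and* (F2) *there is $\eta$ such that, for all small $v>0$, there is an $(\eta,v)$-test with at most $k(v)$ jumps and variance bound $C/H^2(v)$.*

*In both cases the jump points and values are bounded in absolute value by $Cv^{-2}$.*

PROOF. (a) Cover a compact interval of positive $F$-measure by intervals of length $v/2$. This gives $x$, in a fixed bounded set, with $\pi=P(x<\varepsilon\le x+v/2)\ge cv$. If there is an atom, we can have $\pi\ge c$. The function
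$$\varphi(y)=\frac2\pi\big(1_{\{y>x+3v/4\}}-P(\varepsilon>x+v/2)\big)-1$$
has the required means and variance at most $\pi^{-2}$.

(b) We use a robust Hellinger test in the tradition of Le Cam (1973), with the test function of Baraud and Birgé (2018). Let $\pi^0,\pi^1$ be the two cell distributions in (F2), and let $H_*\ge cH(v)$ be their distance. Define, cell by cell,
$$\theta=\frac{\sqrt{\pi^1}-\sqrt{\pi^0}}{\sqrt{\pi^1}+\sqrt{\pi^0}},\qquad 0/0=0.$$
Then $|\theta|\le1$, $\sum\theta(\pi^1-\pi^0)=2H_*^2$, and $\|\theta\sqrt{\pi^j}\|_2\le\sqrt2H_*$ for $j=0,1$.

By (F1), choose $\eta$ so that $\bar H(\eta v)\le H_*/10$ for all small $v$. If $|y-jv|\le\eta v$, the cell distribution $\pi$ of $\varepsilon+y$ satisfies $\|\sqrt\pi-\sqrt{\pi^j}\|_2\le\sqrt2H_*/10$. Hence $\|\theta\sqrt\pi\|_2\le1.1\sqrt2H_*$, and
$$\Big|\sum\theta(\pi-\pi^j)\Big|\le\|\sqrt\pi-\sqrt{\pi^j}\|_2\big(\|\theta\sqrt\pi\|_2+\|\theta\sqrt{\pi^j}\|_2\big)\le0.42H_*^2.$$
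So $\varphi=2H_*^{-2}(\theta-\sum\theta\pi^0-H_*^2)$ is an $(\eta,v)$-test with variance bound $10/H_*^2$. By (6.1), $|\varphi|\le6/H_*^2\le Cv^{-2}$. □

The next lemma shows that a smoothed test works simultaneously for all perturbations of small variation.

**LEMMA 6.3.** *Suppose that $E\varphi(\varepsilon+y)\ge1$ and $\operatorname{var}\varphi(\varepsilon+y)\le\omega$ for $|y-v|\le2\lambda$, and define $\psi$ by* (2.2). *With probability at least $1-1024\omega/N'$,*
$$\frac1{N'}\sum_{i=1}^{N'}\psi(\varepsilon_i+w_i)\ge\frac12$$
*for all $w$ with $\max|w_i-v|\le\lambda$ and $\sum|w_{i+1}-w_i|\le\lambda$.*

PROOF. Put $\xi_i(y)=\varphi(\varepsilon_i+y)-E\varphi(\varepsilon_i+y)$. Then
$$\sum_i\psi(\varepsilon_i+w_i)\ge N'+\frac1\lambda\int_{|y-v|\le2\lambda}\sum_i\xi_i(y)\,T\Big(\frac{y-w_i}\lambda\Big)dy.$$
For each $y$, the sequence $T((y-w_i)/\lambda)$ is bounded by 1 and has variation at most 1. Summation by parts bounds the last term in absolute value by
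$$Y=\frac2\lambda\int_{|y-v|\le2\lambda}\max_{l\le N'}\Big|\sum_{i\le l}\xi_i(y)\Big|\,dy,$$
which does not depend on $w$. The inequalities of Minkowski and Doob give $(EY^2)^{1/2}\le16(N'\omega)^{1/2}$. Thus $P(Y>N'/2)\le1024\omega/N'$. □

For a rule and a pair $\varepsilon=(\varepsilon_-,\varepsilon_+)$ of pure error vectors, define the events
$$G=\{\mathcal D_2(\varepsilon)\ne\emptyset,\ \|D\|\le\rho\text{ on }\mathcal D_4(\varepsilon)\},\qquad G^*=\{\mathcal D_0(\varepsilon)\ne\emptyset,\ \|D\|\le\rho\text{ on }\mathcal D_6(\varepsilon)\}.$$

**LEMMA 6.4.** *In either case of Theorem* 3.1 *there is $C_1\ge S+1$ with the following property. Whenever $m\le m_n$ and $C_1mh_n\le b\le4b_0$, some rule with this $(m,N)$ has $\rho\le Cb^s$ and $P(G^*)\ge7/8$.*

PROOF. *Choice of tests.* Take $\eta=1/4$ in case (a) or if $F$ has an atom. Otherwise take $\eta$ from Lemma 6.2(b). Fix a power of two $B\ge32d^2/\eta$, and put
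$$v_0=\max(96u/\eta,\ b^s),\qquad v_j=(1+\eta/8)^jv_0,\qquad\lambda_j=\eta v_j/2.$$
Then $n^{-s}\le v_0\le Cb^s$, and $v_0\to0$ uniformly. We choose $(\eta,v_j)$-tests $\varphi_j$, $0\le j\le J$, with variance bounds $\omega_j$ and with $\varphi_J$ nondecreasing. Write $\Omega=1+\sum\omega_j$, and recall that $N=nb/((S+1)m)$.

In case (a), take $J=0$ and use Lemma 6.2(a). Then $\Omega\le Cb^{-2s}$, so $N/\Omega\ge cnb^{2s+1}/m\ge cC_1$.

In case (b) with an atom, the same choice gives $\Omega\le C$. Since $h_n\ge1/n$, again $N/\Omega\ge cC_1$.

Under (F1) and (F2), decrease $v_*\le1$ so that Lemma 6.2(b) applies and $k(v)\le v^{-\gamma/s}$ for $v\le v_*$. Let $J$ be the last index with $v_J\le v_*$, so that $J=O(\log n)$. Use Lemma 6.2(b) for $j<J$ and Lemma 6.2(a) for $j=J$. Each test has at most $k_n$ jumps. By (F1),
$$\Omega\le C+\frac C{H^2(v_0)}\sum_{j\ge0}(1+\eta/8)^{-2aj}\le\frac C{\bar H^2(b^s)}.$$
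Thus (6.2) gives $N/\Omega\ge cC_1$.

In all cases $c$ is independent of $C_1$. We may therefore choose $C_1$ so that $N\ge2^{15}B^2\Omega$.

*The acceptance set.* Add the reflected tests (6.3), and smooth both tests of index $j$ by (2.2) with $\lambda=\lambda_j$. On each of the $B$ blocks, apply Lemma 6.3 to each test at its shift $\pm v_j$, and to the negative of each test at shift 0. All the conclusions hold on both windows with probability at least $1-2^{13}B^2\Omega/N$. Doubling $C_1$ makes this at least $7/8$. We work on this event.

The jump points and values of the tests, and the numbers $1/\lambda_j$, are bounded by $n^C$. Rounding jump points, values and $\lambda_j$ to $\Gamma$ therefore changes each smoothed test by at most $k_nn^C2^{-k_n}<1/4$ in supremum norm. Let $A$ be defined by these $2(J+1)\le k_n$ rounded scores and the $B$ blocks. At shift 0 all block averages are negative. Hence $\varepsilon_\pm\in A$ and $0\in\mathcal D_0(\varepsilon)$.

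*Size of the retained polynomials.* Consider either window, and suppose that $\varepsilon+w\in A$, where $w=-P-r$, $P\in\Pi_d$ and $r\in6\mathcal R$. Let $V$ be the maximum of $|P|$ on the closed window, which has unit length in the variable $x$. We claim that $V<v_0$.

Suppose that $V\ge v_0$ and that $-P$ takes the value $V$. The other sign is treated with the reflected tests. Markov's inequality for polynomials gives $|P'|\le2d^2V$. On a block whose closed interval contains the maximizer, both $\max|w_i-V|$ and $\sum|w_{i+1}-w_i|$ are therefore at most
$$2d^2V/B+6u\le\eta V/8.$$

If $v_j\le V<v_{j+1}$ with $j<J$, then $\max|w_i-v_j|\le\lambda_j$ and the variation of $w$ is at most $\lambda_j$. The block average of the $j$th smoothed test at $\varepsilon+w$ is then at least $1/2$. If $V\ge v_J$, then all $w_i\ge v_J-\lambda_J$ on the block, and monotonicity gives the same conclusion for the $J$th test. After rounding the average is still positive, contradicting $\varepsilon+w\in A$.

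This proves the claim. By equivalence of norms on $\Pi_d$, we obtain $\|D\|\le Cv_0$ on $\mathcal D_6(\varepsilon)$. Choose $\rho\in\Gamma\cap[Cv_0,2Cv_0]$. □

PROOF OF THEOREM 3.1. Suppose that $z_\pm=P^0_\pm+r_\pm+\varepsilon_\pm$ with $P_\pm^0\in\Pi_d$ and $r_\pm\in\mathcal R$, and put $D_0=P_+^0-P_-^0$. Since $\mathcal R$ is convex and symmetric,
$$\mathcal D_{j-1}(\varepsilon)\subset\mathcal D_j(z)-D_0\subset\mathcal D_{j+1}(\varepsilon).\tag{6.4}$$
Within distance $3b$ of the point of expansion, the Taylor remainder of degree $\ell$ of a function in $\Sigma(s,L)$ is at most $L(3b)^s$ in absolute value, and its derivative is at most $L(3b)^{s-1}$. Its values on a window in this range therefore lie in $\mathcal R$.

*Calibration.* At a calibration pair, expand $g=g_-$ at $t_*$. Then (6.4) holds with $D_0=0$. Thus $G^*$ implies that the rule passes, and passing implies $G$.

The errors at the $M$ pairs are i.i.d. By Hoeffding's inequality, the relative frequencies of $G$ and $G^*$ are within $1/16$ of their probabilities for all rules, except with probability at most
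$$4\exp(Ck_n^3-M/128)\le e^{-n^\gamma}.$$
Here we used $M\asymp n^{4\gamma}$. Outside this event, every admitted rule has $P(G)\ge3/4$, and every rule of Lemma 6.4 is admitted. From now on, condition on a realization of group 0 for which this holds and $\tau\in I_0$.

*One refinement.* Fix $m$, condition also on groups $1,\dots,j-1$, and suppose that $\tau\in I_{j-1}$. Put
$$b^*=C_1mh_n,\qquad x_{j-1}=\max(|I_{j-1}|,b^*).$$
By (6.1), $(S+1)m/n\le x_{j-1}\le2b_0$. Some power of two $N$ thus gives a bandwidth in $[x_{j-1},2x_{j-1}]$, and Lemma 6.4 supplies an admitted rule for it. The rule actually selected consequently satisfies
$$\rho b^{1-\nu}\le Cx_{j-1}^\beta.\tag{6.5}$$

Given the conditioning, the rule and the centres are fixed. The events $G$ on the $m$ grids of group $j$ are independent, each with probability at least $3/4$. More than half of them occur with probability at least $1-e^{-m/8}$.

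Consider a grid on which $G$ occurs. All $t\in I_{j-1}$ satisfy $|t-t_*|\le b$. The windows therefore lie on opposite sides of $\tau$ and within $3b$ of it. Take for $P^0_\pm$ the Taylor polynomials of $g_\pm$ at $\tau$. By (6.4), $\mathcal D_3(z)$ is nonempty and $\|D-D_0\|\le\rho$ for all its elements. By (M2),
$$D_0^{(\nu-1)}\Big(\frac{t-t_*}b\Big)=b^{\nu-1}(t-\tau)\big(\Delta+O(|t-\tau|)\big).\tag{6.6}$$
Hence the grid accepts $\tau$, and every point it accepts satisfies $|t-\tau|\le4\rho b^{1-\nu}/\Delta_0$.

Any two majorities have a grid in common. With conditional probability at least $1-e^{-m/8}$ we therefore have, by (6.5),
$$\tau\in I_j,\qquad|I_j|\le Cx_{j-1}^\beta.\tag{6.7}$$

*Iteration.* Suppose that (6.7) holds for $j=1,\dots,S$. Since $\beta>1$ and $x_{j-1}\le2b_0\to0$,
$$x_j\le\max\big(b^*,\,x_{j-1}^{(1+\beta)/2}\big).$$
Now $x_0\le n^{-2\gamma}$ and $b^*\ge1/n$, so the definition of $S$ gives $x_{S-1}=b^*$. Hence $|I_S|\le C(b^*)^\beta$. Adding the exceptional probabilities, including that of Lemma 6.1, proves (3.2).

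If the event in (3.2) holds for all $m'\in[m,m_n]$, then $\hat\tau$ and $\tau$ both lie in $I(m)$. A union bound gives
$$P\big(|\hat\tau-\tau|>C(mh_n)^\beta\big)\le Ce^{-m/8},\qquad1\le m\le m_n.$$
Since $|\hat\tau-\tau|\le1$,
$$E|\hat\tau-\tau|^q\le C_qh_n^{\beta q}\sum_{m\ge1}m^{\beta q}e^{-m/8}+Ce^{-m_n/8}.$$
The last term is smaller than any power of $1/n$, and $h_n\ge1/n$. This proves (3.3). □

PROOF OF THEOREM 3.2. Choose $\vartheta\in(0,1)$ with $(1-\sqrt{2\vartheta})/2>\alpha$, and put $b=\vartheta b_n(F)$. Let $\tau_0$ be a design point nearest to the midpoint of $Q$. Let $\tau_1=\tau_0+\delta$, where $\delta=c_1b^\beta$ and $c_1$ is small. Fix a smooth $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$f(t)=\frac{\Delta_0}{\nu!}\big[(t-\tau_0)^\nu-(t-\tau_1)^\nu\big]\chi\Big(\frac{t-\tau_0}b\Big),$$
$$g_0(t)=\frac{\Delta_0}{\nu!}(t-\tau_0)_+^\nu,\qquad g_1(t)=\frac{\Delta_0}{\nu!}(t-\tau_1)_+^\nu+f(t).$$

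On $[\tau_0,\tau_0+b]$ we have $|f^{(j)}|\le C\delta b^{\nu-1-j}=Cc_1b^{s-j}$ for $j\le\ell+1$, with $C$ independent of $F$. To the left of this interval $f$ vanishes. To the right it is a polynomial of degree $\nu-1<\ell$ with coefficients $O(\delta)$. Therefore
$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le Cc_1\min\big(b^{s-\ell},\,b^{s-\ell-1}|x-y|\big)\le Cc_1|x-y|^{s-\ell}.$$
For small $c_1$ we get $f\in\Sigma(s,L-\Delta_0)$. So $g_0,g_1\in\mathcal G$, with change-points $\tau_0,\tau_1$, and both have the special form stated in the theorem.

Also $|g_1-g_0|\le Cc_1b^s\le b^s$, and the two functions differ only in $(\tau_0,\tau_0+b)$. This interval contains at most $nb$ design points. By (6.2), the squared Hellinger distance between the two laws of the data is at most $nb\bar H^2(b^s)\le\vartheta$. Their total variation distance is thus at most $\sqrt{2\vartheta}$. For any estimator,
$$\max_{j=0,1}P_{g_j}(|\tau^*-\tau_j|\ge\delta/2)\ge(1-\sqrt{2\vartheta})/2,$$
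and $\delta=c_1\vartheta^\beta r_n(F)$. □

Corollary 3.1 follows from the two theorems.

PROOF OF PROPOSITION 3.1. (a) Write $p_v=p(\cdot-v)$ and $\theta=(\sqrt{p_v}-\sqrt p)/(\sqrt{p_v}+\sqrt p)$, so that $2H^2(v)=\int\theta^2(\sqrt{p_v}+\sqrt p)^2$. Cut the line at $\pm1/v$. Between these points, cut at the ends of the intervals of monotonicity and where $\theta$ crosses a level $\pm2^{-j}$, $0\le j\le\lceil2\log_2(1/v)\rceil$. This takes $O(\log(1/v))$ points.

The two outer cells contribute $o(v^2)$ to the integral, because the variance is finite. Cells on which $|\theta|\le v^2$ contribute $O(v^4)$ in total. By (6.1), both amounts are $o(H^2(v))$.

On any other cell of positive mass, $\theta$ has constant sign and $\kappa\le|\theta|\le2\kappa$ for some $\kappa>0$. Let $\pi^0,\pi^1$ be its masses under $p$ and $p_v$. Then $|\pi^1-\pi^0|\ge\kappa(\pi^0+\pi^1)$, whence
$$(\sqrt{\pi^1}-\sqrt{\pi^0})^2\ge\kappa^2(\pi^0+\pi^1)/2.$$
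The contribution of the cell to the integral is at most $8\kappa^2(\pi^0+\pi^1)$. Summing over the cells gives (F2).

(b) In (i), (iii) and (iv), condition (F1) follows from the stated order of $H$. It suffices to bound $H$ from above and to exhibit a partition attaining that order.

(i) Here $H^2(v)\le\mathcal Iv^2/8$. A single cut at a point where the continuous density is positive gives cell masses differing by at least $cv$.

(iii) Bounded variation of $\sqrt p$ gives $H^2(v)\le Cv$. At a jump $x_0$, the cell $(x_0,x_0+v]$ has masses $vp(x_0+)+o(v)$ and $vp(x_0-)+o(v)$.

(iv) We have $2H^2(v)\le2F([0,2v])+v^2\int_v^\infty((\sqrt p)')^2\le Cv^\alpha$. The cell $(-\infty,v]$ has masses $F([0,v])\asymp v^\alpha$ and 0.

(ii) A log-concave density has finite variance and a monotone likelihood ratio, so (a) gives (F2). Convolutions of log-concave functions are log-concave [Prékopa (1973)]. Hence $1-H^2(v)=\int\sqrt{pp_v}$ is log-concave in $v$, and it equals 1 at 0. For $0<w\le v$ and $H^2(v)\le1/2$,
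$$H^2(w)\le-\log(1-H^2(w))\le-\frac wv\log(1-H^2(v))\le\frac{2w}vH^2(v).$$
This is (F1). □

## 7. Auxiliary results and proofs for Section 4

Put $N=nb$, so that $N^{-1/2}\asymp b^s$. By Theorem 3.1(a), $t_*-\tau=O_p(b^\beta)$. With probability arbitrarily close to 1, $t_*$ is therefore one of a bounded number of nonrandom points. It suffices to derive, for every nonrandom sequence $t_*=\tau+O(b^\beta)$, expansions whose leading terms do not depend on that sequence. This is Le Cam's discretization device. Fix such a sequence. For large $n$ the three windows are disjoint and none contains $\tau$.

Moving a constant from the errors to $g$ changes neither the data nor $\mathcal I$. We may thus assume $E\arctan\varepsilon=0$. On each window write $g(t_i)=P(x_i)+r_i$, where $P$ is the Taylor polynomial of degree $s$ of $g_\pm$ at $\tau$, or of $g_-$ at 0. Then $\max|r_i|=o(N^{-1/2})$. Orders of polynomials refer to their coefficients, and $\tilde O_p$ means $O_p$ up to a power of $\log n$.

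**LEMMA 7.1.** *On each window, $\tilde P-P=O_p(N^{-1/2})$.*

PROOF. The first three derivatives of $\Lambda$ are bounded. Uniformly for $R$ in bounded subsets of $\Pi_s$, the criterion at $P+N^{-1/2}R$ minus its value at $P$ equals
$$-N^{-1/2}\sum R(x_i)\arctan\varepsilon_i+\tfrac12E\big[(1+\varepsilon^2)^{-1}\big]\int R^2+o_p(1),$$
where the integral is over the corresponding unit interval. The linear term has $O_p(1)$ coefficients. The expression is therefore positive on a sufficiently large sphere, with probability close to 1. By convexity, the minimizer lies inside that sphere. □

Write $a(\psi)=\int\psi'\,dF$ and $v(\psi)=\int\psi^2\,dF$, and let $\operatorname{var}_F\psi$ be the variance of $\psi$ under $F$.

**LEMMA 7.2.** *We have $\hat{\mathcal I}\to_P\mathcal I$ and*
$$\hat a(\hat\psi)-a(\hat\psi)=\tilde O_p(N^{-1/2}),\qquad\frac1{a(\hat\psi)}=\tilde O_p(1),\qquad\frac{\operatorname{var}_F\hat\psi}{a(\hat\psi)^2}\to_P\frac1{\mathcal I}.$$

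PROOF. By Huber (1981, Chapter 4, Theorem 4.2), for every distribution $F$, $\mathcal I$ is the supremum of $a(\psi)^2/v(\psi)$ over $\psi\in\mathscr C^1_c$ with $v(\psi)>0$. It is positive. If it is finite, integration by parts and the Cauchy–Schwarz inequality give
$$a(\psi)^2\le\mathcal I\operatorname{var}_F\psi.\tag{7.1}$$
Put $J_n(\psi)=a(\psi)^2/(v(\psi)+1/\log n)$. Density of $(\psi_j)$ implies $\max_{\Psi_n}J_n\to\mathcal I$.

By Lemma 7.1, Chebyshev's inequality and a union bound, $\hat a-a$ and $\hat v-v$ are $\tilde O_p(N^{-1/2})$ uniformly on $\Psi_n$. So is the difference between (4.1) and $J_n$. Thus $\hat{\mathcal I}$ and $J_n(\hat\psi)$ both tend to $\mathcal I$ in probability. The remaining claims follow from (7.1) and the inequalities $a^2\ge J_n/\log n$ and $\operatorname{var}_F\psi/a^2\le1/J_n$. □

PROOF OF THEOREM 4.1. The function $\hat\psi$ is independent of the errors in $W_\pm$. Put $a=a(\hat\psi)$, $\hat a=\hat a(\hat\psi)$, $\mu=\int\hat\psi\,dF$ and $\xi_i=(\hat\psi(\varepsilon_i)-\mu)/a$. On $W_\pm$ let
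$$\delta_i=e_i-\varepsilon_i=r_i-(\tilde P_\pm-P_\pm)(x_i).$$
By Lemma 7.1, uniformly in $i$,
$$\hat\psi(e_i)=\mu+a\xi_i+a\delta_i+(\hat\psi'(\varepsilon_i)-a)\delta_i+\tilde O_p(N^{-1}).$$

The coefficients of $\mathcal P_\pm$ are sums with nonrandom weights of order $1/N$. Applied to the fourth term they give $\tilde O_p(N^{-1})$. For the part containing $r_i$, this follows by computing the conditional variance. The other part is a finite sum of products of a coefficient of $\tilde P_\pm-P_\pm$ and a centred average of order $\tilde O_p(N^{-1/2})$.

Since $\mathcal P_\pm[\delta]=-(\tilde P_\pm-P_\pm)+o(N^{-1/2})$, Lemma 7.2 now gives
$$\check P_\pm-P_\pm=\mu/\hat a+\mathcal P_\pm[\xi]+o_p(N^{-1/2}).$$
The constant cancels in the difference. With $D_0=P_+-P_-$,
$$\check D-D_0=\mathcal P_+[\xi]-\mathcal P_-[\xi]+o_p(N^{-1/2})=O_p(N^{-1/2}).\tag{7.2}$$

Let $W(x)=K(x)$ on $(0,1]$, $W(x)=(-1)^\nu K(-x)$ on $[-1,0)$, and $W=0$ elsewhere. Write the $(\nu-1)$st derivative at 0 of $\mathcal P_+[\xi]-\mathcal P_-[\xi]$ as $N^{-1}\sum w_{i,n}\xi_i$. The normalized Gram matrices of the two fits converge to those of $[0,1]$ and $[-1,0]$. Hence $N^{-1}\sum(w_{i,n}-W((t_i-\tau)/b))^2\to0$. The conditional variance of $\xi_i$ is $O_p(1)$, so
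$$N^{1/2}(\check D-D_0)^{(\nu-1)}(0)=X_n+o_p(1),\qquad X_n=N^{-1/2}\sum_iW\Big(\frac{t_i-\tau}b\Big)\xi_i.\tag{7.3}$$
The variable $X_n$ does not depend on $t_*$. Given the data in $W_0$, its summands are independent, centred and bounded by a quantity of order $\tilde O_p(N^{-1/2})$. By Lemma 7.2 their variances add up to $2\mathcal I^{-1}\int_0^1K^2+o_p(1)$. Lindeberg's theorem, or Chebyshev's inequality if $\mathcal I=\infty$, gives $X_n\to_{\mathscr D}X$.

Formula (6.6) holds for the present $D_0$. Together with (7.2) and (7.3) it shows that
$$\zeta_n(z)=\Delta z+X_n+o_p(1)$$
uniformly for bounded $z$. Since $N^{-1/2}=o(b^\nu)$, (7.2) also gives $\check D^{(\nu)}(0)=b^\nu(\Delta+o_p(1))$. Finally, (6.6) at $t=t_*$, with $t_*-\tau=O(b^\beta)$ and $b^\beta\asymp(nb^{2\nu-1})^{-1/2}$, yields
$$(nb^{2\nu-1})^{1/2}(\check\tau-\tau)=-X_n/\Delta+o_p(1).$$
This proves (4.2). □

## REFERENCES

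BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46** 3767–3804.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207** 425–517.

BENGS, V. and HOLZMANN, H. (2019). Adaptive confidence sets for kink estimation. *Electron. J. Statist.* **13** 1523–1579.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CHENG, M.-Y. and RAIMONDO, M. (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* **17** 56–75.

COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

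DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

GANONG, P. and JÄGER, S. (2018). A permutation test for the regression kink design. *J. Amer. Statist. Assoc.* **113** 494–504.

GOLDENSHLUGER, A., JUDITSKY, A., TSYBAKOV, A. and ZEEVI, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity; 2. Adaptation. *Ann. Inst. H. Poincaré Probab. Statist.* **44** 787–818, 819–836.

GOLDENSHLUGER, A., TSYBAKOV, A. and ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

HALL, P. and VAN KEILEGOM, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15** 614–633.

HUBER, P. J. (1981). *Robust Statistics*. Wiley, New York.

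JIRAK, M., MEISTER, A. and REISS, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

KOROSTELEV, A. P. (1987). On minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32** 727–730.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LINTON, O. and XIAO, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23** 371–413.

LOADER, C. R. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24** 1667–1678.

MÜLLER, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

MÜLLER, H.-G. and SONG, K.-S. (1997). Two-stage change-point estimators in smooth regression models. *Statist. Probab. Lett.* **34** 323–335.

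PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
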